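# Comparative concept similarity in description logics over finite metric spaces: Petri nets and Ackermann-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an integration of the logic of comparative concept similarity $\mathcal{CSL}$ with the description logic $\mathcal{ALCHOIQ}$. The nearest-neighbour relations induced by distance functions are treated as roles, so they can be counted, inverted and combined with ordinary roles. There is no role complement, and roles belonging to different distance functions cannot be combined. We show that, over finite metric spaces, the sets of cardinality vectors definable by knowledge bases are exactly the sections of reachability sets of vector addition systems with states. Finite satisfiability is therefore decidable and Ackermann-complete. The same holds over finite subsets of Euclidean spaces of unrestricted dimension. Lifting either restriction on roles makes the problem undecidable. It is NExpTime-complete if distances need not be symmetric, or if similarity is used only through the connective of $\mathcal{CSL}$.

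## 1 Introduction

The logic $\mathcal{CSL}$ of Sheremet, Tishkovsky, Wolter and Zakharyaschev [18] has a single connective $A\leftleftarrows B$, which denotes the objects that are closer to $A$ than to $B$. It was designed to bring together two ways of classifying objects: by definitions in a description logic (DL), and by proximity.

Classification by proximity, however, usually counts neighbours. In an ontology of chemical compounds one would like to write:

$$
\begin{array}{ll}
(1)& \mathit{Suspect}\equiv(\geq 3\; N^{\le}(5,\mathit{Tested}).(\mathit{Tested}\sqcap \mathit{Toxic}))\\
(2)& \mathit{Prototype}\sqsubseteq(\geq 10\; N^{\le}(1,\mathit{Prototype})^-.\mathit{Compound})\\
(3)& \mathit{Compound}\sqsubseteq\neg\exists(\mathit{derivedFrom}\setminus N^{\le}(20,\mathit{Compound})).\top
\end{array}
$$

Here $N^{\le}(n,C)$ relates $x$ to the objects that are no farther from $x$ than its $n$-th nearest $C$-object. Thus (1) is a vote among the five nearest tested compounds. By (2), each prototype is a nearest prototype for at least ten compounds. Assertion (3) ties an ordinary role to similarity. Different features, such as shape or charge, may have their own distance functions.

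With nominals, $\mathcal{CSL}$ is ExpTime-complete over finite distance spaces, whether or not distances are symmetric. It is undecidable over finite subsets of a Euclidean space of fixed dimension [18]. Combinations of DLs with similarity operators were proposed in [12, 19], and [12] also shows that a close interaction between the two components can be undecidable. Alenda, Olivetti and Schwind [2] gave an axiomatisation and a tableau calculus for $\mathcal{CSL}$ over minspaces without symmetry. They suggested a language with several features, and left open the symmetric case and the integration with significant DLs.

In this paper we treat these three points together over finite metric spaces. These are minspaces, and they are the spaces that data sets provide. We show that the resulting logic has exactly the counting power of Petri nets. It is therefore decidable, but has no primitive recursive decision procedure. Symmetry, which has no effect on the complexity of $\mathcal{CSL}$, here raises it from NExpTime to Ackermann.

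The reason is that a symmetric distance $d(x,y)$ can be read as the *time* at which $x$ and $y$ meet. A knowledge base prescribes whom each object meets and in what order, so a model is a run of a population of finite-state agents. The main difficulty is that two objects have only one distance, and so meet only once, whereas the tokens of a Petri net cannot recognise one another. We show that every model can be rearranged so that a bounded number of colours excludes repeated meetings.

The closest earlier result is due to Charatonik and Witkowski [5]. They proved that finite satisfiability for $\mathrm C^2$, the two-variable logic with counting, over a linear order is equivalent to Petri net reachability. Our lower bound matches increments with decrements, as is done in [4, 5]. In the upper bound our order is on *pairs* of objects, which is the source of the difficulty just described.

## 2 The description logic $\mathcal{CSDL}$

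We assume sets of features $F$, concept names $V$, individual names $o$ and role names $P$. Each role name belongs to one feature. Concepts and $F$-roles are generated by

$$
\begin{aligned}
C&::=\top\mid V\mid\{o\}\mid\neg C\mid C\sqcap C\mid(\geq n\,R.C)\\
R&::=P\mid N_F^{\le}(n,C)\mid N_F^{<}(n,C)\mid R^-\mid R\sqcap R\mid R\sqcup R\mid R\setminus R .
\end{aligned}
$$

Here $n\ge1$, and in the second line $P$ belongs to $F$ and all subroles are $F$-roles. Concepts may use any features, even when they occur inside a role. A *knowledge base* (KB) is a finite set of inclusions $C\sqsubseteq D$. We use the usual abbreviations $\bot,\sqcup,\equiv,\exists R.C$, $(\le n\,R.C)$ and $(=n\,R.C)$.

**Definition 1 (Model).** A model consists of a finite non-empty set $\Delta$, a metric $d_F$ on $\Delta$ for each feature, and an interpretation of the names. The DL constructors have their usual meaning, and we identify concepts with their extensions.

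If $|C|\ge n$, let $d_F^n(x,C)$ be the $n$-th entry in the non-decreasing list of the numbers $d_F(x,y)$, $y\in C$. Then

$$N_F^{\le}(n,C)=\{(x,y)\mid d_F(x,y)\le d_F^n(x,C)\},$$

and $N_F^{<}(n,C)$ is defined with strict inequality. If $|C|<n$, both roles are empty. A KB is *finitely satisfiable* if all its inclusions hold in some model.

We write $N_F(C)$ for $N_F^{\le}(1,C)$, and omit $F$ when there is only one feature. The $N(C)$-successors of $x$ that lie in $C$ are its nearest $C$-objects, as in the selection functions of conditional logic [11]. The connective of $\mathcal{CSL}$ is definable:

$$A\leftleftarrows B\;\equiv\;\exists N^<(1,B).A\;\sqcup\;(\exists N(A).\top\sqcap\neg\exists N(B).\top).$$

Role inclusions are definable by role difference, so $\mathcal{CSDL}$ also contains $\mathcal{ALCHOIQ}$.

The semantics depends only on the order of the distances. By the following well-known fact (see [3]), we can specify a metric by giving an arbitrary *rank* to each pair.

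**Lemma 2.** *Let $\rho$ assign a real number to each two-element subset of a finite set. For small $\varepsilon>0$, the numbers $d(x,y)=1+\varepsilon\rho(\{x,y\})$, for $x\ne y$, are the distances between points of a Euclidean space.*

*Proof.* Fix a point $z$. The matrix with entries $\frac12(d(x,z)^2+d(y,z)^2-d(x,y)^2)$, for $x,y\neq z$, is positive definite when $\varepsilon=0$. It remains so for small $\varepsilon$, and is then a Gram matrix. ∎

A *vector addition system with states* (VASS) is a finite automaton with an initial state, a final state, and counters ranging over $\mathbb N$. Each transition increments one counter, decrements one counter, or is neutral. There are no zero tests.

**Definition 3 (Petri set, spectrum).** Start a VASS in its initial state with all counters zero. Consider the values of the first $r$ counters with which it can reach its final state while all other counters are zero. A subset of $\mathbb N^r$ obtained in this way is a *Petri set*, also known as a section of a reachability set.

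The *spectrum* of a KB $\Gamma$ for $V_1,\dots,V_r$ is the set of vectors $(|V_1|,\dots,|V_r|)$ occurring in models of $\Gamma$.

**Theorem 4 (Equivalence between knowledge bases and Petri nets).**

1. *Every Petri set is a spectrum. The KB is computable from the VASS in polynomial time. It has one feature, one nominal, no role names, no Boolean operations on roles, and no number larger than 2.*
2. *Every spectrum is a Petri set. The VASS is computable from the KB in elementary time.*

Part 1 is proved in Section 3, and part 2 in Sections 4 and 5.

**Corollary 5.** *Finite satisfiability in $\mathcal{CSDL}$ is decidable and Ackermann-complete. The same holds if every metric must be Euclidean, with no bound on the dimension. No primitive recursive function of the size of a finitely satisfiable KB bounds the size of its smallest model.*

*Proof.* Non-emptiness of a Petri set is the VASS reachability problem. This problem is in Ackermann [10] and is Ackermann-hard [6, 9], and the class is closed under primitive recursive reductions [17]. The Euclidean case follows from Lemma 2. A primitive recursive bound on models would give a primitive recursive decision procedure, by trying all interpretations and all orderings of pairs. No Ackermann-hard problem has one [17]. ∎

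Petri sets need not be semilinear [7], whereas the spectra of $\mathrm C^2$ are [8]. Hence $\mathcal{CSDL}$, unlike $\mathcal{ALCHOIQ}$, has no translation into $\mathrm C^2$ that preserves cardinalities.

## 3 From Petri nets to knowledge bases

For disjoint concepts $X,Y$, let $\mathrm{Match}(X,Y)$ consist of

$$X\sqsubseteq(=1\,N(Y).Y)\sqcap(\le1\,N(X)^-.Y)$$

and the same inclusion with $X$ and $Y$ exchanged.

**Lemma 6.** *$\mathrm{Match}(X,Y)$ holds iff there is a bijection $f:X\to Y$ such that, for all $x\in X$, $f(x)$ is the unique nearest $Y$-object to $x$, and $x$ is the unique nearest $X$-object to $f(x)$.*

*Proof.* Suppose the inclusions hold. The first conjuncts give nearest-neighbour functions $f:X\to Y$ and $g:Y\to X$, and the second conjuncts make them injective. So $gf$ is a permutation of the finite set $X$. For $x'=gf(x)$, symmetry gives

$$d(x',f(x'))\le d(x',f(x))\le d(x,f(x)).$$

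Thus $d(x,f(x))$ never increases along a cycle of $gf$, and is therefore constant on it. Both inequalities are then equalities, and uniqueness gives $x'=x$. The converse is immediate. ∎

*Proof of Theorem 4(1).* Let a VASS with initial state $q_0$ define $S\subseteq\mathbb N^r$. Add a new final state $q_f$, reached from the old one by a neutral transition. Give it loops $\delta_1,\dots,\delta_r$, where $\delta_i$ decrements counter $i$. Call a run *complete* if it leads from $(q_0,\vec0)$ to $(q_f,\vec0)$. Then $S$ consists of the vectors counting $\delta_1,\dots,\delta_r$ in complete runs.

We also use an auxiliary neutral transition $\delta_0$ from $q_f$ to $q_0$, which is not allowed in complete runs. Take concept names $A_0,A_1,A_2$, with indices modulo 3, and $V_\delta$ for each transition. Let $\mathit{Inc}_c$ and $\mathit{Dec}_c$ be the unions of the $V_\delta$ that increment, respectively decrement, counter $c$. The KB consists of:

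- **(K1)** The $A_i$ partition the domain, the $V_\delta$ partition $A_0$, and $V_{\delta_0}\equiv\{o\}$.
- **(K2)** $\mathrm{Match}(A_i,A_{i+1})$ and $\mathrm{Match}(\mathit{Inc}_c,\mathit{Dec}_c)$.
- **(K3)** $A_i\sqcap\neg\{o\}\sqsubseteq A_{i-1}\leftleftarrows A_{i+1}$.
- **(K4)** $V_\delta\sqsubseteq\exists N(A_1).(A_1\sqcap\exists N(A_2).(A_2\sqcap\exists N(A_0).\bigsqcup_{\delta'}V_{\delta'}))$, where $\delta'$ ranges over the transitions that start where $\delta$ ends.
- **(K5)** $\mathit{Inc}_c\sqsubseteq A_2\leftleftarrows \mathit{Dec}_c$ and $\mathit{Dec}_c\sqsubseteq \mathit{Inc}_c\leftleftarrows A_1$.

Consider a model. By Lemma 6, the matchings $A_i\to A_{i+1}$ form a permutation of $\Delta$. By (K3), distances would increase strictly all the way round any cycle that avoids $o$. So there is a single cycle $o=x_0,x_1,\dots,x_{3s+2}$. Putting $x_{3s+3}=x_0$, the lengths $e_h=d(x_h,x_{h+1})$ are strictly increasing.

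By (K1) and (K4), the transitions labelling $x_3,x_6,\dots,x_{3s}$ form a path from $q_0$ to $q_f$ that avoids $\delta_0$. If an increment $x_{3i}$ is matched with a decrement $x_{3j}$, then (K5) gives

$$e_{3i-1}<d(x_{3i},x_{3j})<e_{3j}.$$

Hence $i\le j$, and since $i\neq j$ we have $i<j$. For each counter, the increments are thus in bijection with later decrements, and the path is a complete run.

Conversely, given a complete run of length $s$, label such a cycle with its transitions. For each counter choose a bijection from increments to later decrements. Give $\{x_h,x_{h+1}\}$ rank $h+1$, a matched pair $\{x_{3i},x_{3j}\}$ with $i<j$ rank $3j+\frac12$, and all other pairs rank $3s+4$. These matched pairs lie inside $A_0$, so they do not disturb the matchings $A_i\to A_{i+1}$. Hence (K1)–(K5) hold.

The spectrum for $V_{\delta_1},\dots,V_{\delta_r}$ is therefore $S$. ∎

## 4 From knowledge bases to Petri nets

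A *linear condition* is a Boolean combination of linear inequalities with integer coefficients. All linear maps below have coefficients in $\mathbb N$.

**Lemma 7.** *The following constructions can be carried out in elementary time.*

1. *Linear conditions define Petri sets. Petri sets are closed under intersections and linear images.*
2. *Let $\mathcal R\subseteq\mathbb N^p$ be defined by a linear condition. Let $\mathrm{pre},\mathrm{post}:\mathbb N^p\to\mathbb N^q$ and $\mathrm{init},\mathrm{fin}:\mathbb N^r\to\mathbb N^q$ be linear. Write $\vec m\Rightarrow\vec m-\mathrm{pre}(\vec u)+\mathrm{post}(\vec u)$ when $\vec u\in\mathcal R$ and $\mathrm{pre}(\vec u)\le\vec m$. Then $\{\vec n\mid \mathrm{init}(\vec n)\Rightarrow^*\mathrm{fin}(\vec n)\}$ is a Petri set.*

*Proof.* 1. The solutions of a linear condition form a finite union of sets $\vec b+\mathbb N\vec p_1+\dots+\mathbb N\vec p_h$, computable in elementary time [15]. A VASS can generate a solution one summand at a time. For an intersection, run the systems on separate counters and then decrement their outputs together, incrementing new outputs. For an image, empty the outputs while adding the columns of the matrix to new outputs.

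2. Use main, buffer and target counters, $q$ of each. Guess the output $\vec n$, adding $\mathrm{init}(\vec n)$ to the main counters and $\mathrm{fin}(\vec n)$ to the targets. To perform a step, generate $\vec u\in\mathcal R$ one summand at a time, subtracting its pre from the main counters and adding its post to the buffers. Between steps, and only then, allow transfers from buffers to main counters. The sum of main and buffer counters then follows exactly the relation $\Rightarrow$. Finally, decrement the main and target counters together. ∎

We now isolate the combinatorial content of a single feature.

**Definition 8 (Timed graph).** A *signature* consists of a finite set of *sorts*, a number $m(\sigma)$ for each sort, a finite set of *labels* with an involution $\lambda\mapsto\lambda^*$, and a number $k\geq1$.

A *timed graph* is a finite graph without loops or multiple edges, with the following data:

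- each vertex $x$ has a sort $\sigma(x)$ and $m(\sigma(x))$ *marks* $b_1(x)<b_2(x)<\cdots$;
- each edge $\{x,y\}$ has a *time*, and labels $\lambda(x,y)=\lambda(y,x)^*$.

Times and marks are positive integers.

The *phase* $\mathrm{ph}(x,t)$ is $2i-1$ if $t=b_i(x)$. It is $2i$ if $t$ is not a mark of $x$ and exactly $i$ marks lie below $t$. If the edge $\{x,y\}$ has time $t$, the *aspect* of $y$ for $x$ is

$$a(x,y)=(\sigma(x),\mathrm{ph}(x,t),\lambda(x,y),\sigma(y),\mathrm{ph}(y,t)).$$

The reversed aspect is written $a^*$, so that $a(y,x)=a(x,y)^*$.

The *kind* of $x$ is $(\sigma(x),\pi)$, where $\pi(a)=\min(k,|\{y\mid a(x,y)=a\}|)$. An aspect $a$ is *free* for this kind if $\pi(a)=k$. The *census* of the graph is the vector counting its vertices of each kind.

**Theorem 9.** *The censuses of the timed graphs over a signature form a Petri set, and a VASS for it is computable in elementary time.*

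We first deduce the main theorem from this.

*Proof of Theorem 4(2).* Let $\mathrm{cl}$ consist of $V_1,\dots,V_r$ and all concepts occurring in $\Gamma$, including those inside roles. A *type* is a subset of $\mathrm{cl}$ that respects $\top,\neg,\sqcap$ and the inclusions of $\Gamma$. Given an assignment of types to a finite set, let $[C]$ be the set of objects whose type contains $C$.

Call the assignment *$F$-realisable* if $d_F$ and the role names of $F$ can be interpreted so that the following holds. Each $(\ge n\,R.C)\in\mathrm{cl}$ with $R$ an $F$-role has extension $[(\ge n\,R.C)]$, when every concept $D$ inside it is read as $[D]$.

By induction on concepts, an assignment comes from a model of $\Gamma$ iff its domain is non-empty, each $[\{o\}]$ is a singleton, and it is $F$-realisable for every $F$. These properties depend only on the number of objects of each type. By Lemma 7, it suffices to show that the $F$-realisable vectors of such numbers form a Petri set.

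Fix $F$. A *radius* is a pair $(n,C)$ such that $N_F^{\le}(n,C)$ or $N_F^<(n,C)$ occurs in $\Gamma$. We define a signature.

- $k\geq 1$ bounds all the numbers in $\Gamma$.
- A label is a set of role names of $F$ occurring in $\Gamma$ and of their inverses. The involution exchanges $P$ and $P^-$.
- A sort consists of a type, a set of these role names (the loops at the object), a number $m(\sigma)$ not exceeding the number of radii, and a value in $\{\text{undefined},0,1,\dots,m(\sigma)\}$ for each radius.

A timed graph yields a structure as follows. Edges are ranked by their times, and non-edges get a rank above all times and marks. Role names are interpreted by labels and loops. Each vertex also *declares* its radii: value $i\ge1$ stands for the distance of rank $b_i(x)$, value $0$ for distance $0$, and an undefined radius gives empty balls.

Evaluate roles using the declared radii. Whether $(x,y)\in R$ is determined by $\sigma(x)$ if $y=x$, and by $a(x,y)$ if $y$ is a neighbour of $x$. Otherwise $(x,y)\notin R$, because there is no role complement. So the kind of $x$ determines, up to $k$, its number of $R$-successors in each $[C]$.

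Call a kind *good* if it meets two requirements:

- these numbers agree with the number restrictions on $F$-roles that its type contains or omits;
- for each defined radius $(n,C)$, the open ball contains fewer than $n$ objects of $[C]$, and the closed ball contains at least $n$.

The second requirement says exactly that the declared radius is $d_F^n(x,[C])$.

Consider the timed graphs in which all kinds are good, and $|[C]|<n$ whenever some vertex leaves $(n,C)$ undefined. Their declared radii are the true ones, so their type assignments are $F$-realisable. Conversely, any $F$-realisation gives such a graph. Take the complete graph and number the distinct positive distances increasingly. Use these numbers as times, and let the marks of $x$ be the numbers of its positive radii.

The conditions on these graphs are linear conditions on the census. Theorem 9 and Lemma 7 conclude the proof. ∎

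We turn to Theorem 9. We shall repeatedly use the following observation.

> (∗) A vertex of sort $\sigma$ has kind $(\sigma,\pi)$ iff we can designate, for each $a$, exactly $\pi(a)$ neighbours of aspect $a$, in such a way that all its other neighbours have aspects that are free for $(\sigma,\pi)$.

Designate such neighbours for every vertex $x$. We call them its *witnesses* and draw an *arc* $x\to y$ to each. An arc is *mutual* if the opposite arc exists, and is a *reading* otherwise. By (∗), edges that carry no arc can be deleted without changing kinds. We call the result a *witnessed graph*.

Let $m$ be the largest $m(\sigma)$, and let $K$ be $k$ times the number of aspects. Each vertex has at most $K$ witnesses. The *events* of $x$ are its marks and the times of the arcs leaving it. They form its *schedule*

$$t_1(x)<\dots<t_\ell(x),\qquad \ell\le L:=K+m.$$

The *plan* of $x$ records its kind and, for each index $i$, whether $t_i(x)$ is a mark. It also has one *slot* at index $i$ for each arc leaving $x$ at time $t_i(x)$. The slot records the aspect and whether the arc is mutual. Plans do not record times, so there are finitely many.

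Two distinct vertices are *in conflict* if they can be named $u,v$ so that

$$u\to v,\qquad u\to z\to v,\qquad\text{or}\qquad u\leftarrow z\to v$$

for some $z$. The next lemma is proved in Section 5.

**Lemma 10 (Bounded colouring).** *From the signature one can compute in elementary time a number $\chi$ with the following property. Every census of a timed graph is the census of a witnessed graph that can be coloured with $\chi$ colours so that vertices in conflict have different colours.*

*Proof of Theorem 9.* A *coloured plan* has a colour of its own and a colour in each slot. We consider all coloured plans with at most $L$ events that are *well formed*. For a plan of kind $(\sigma,\pi)$ this means:

- it has $m(\sigma)$ marks, and $\pi(a)$ slots of each aspect $a$;
- the aspect of each slot begins with $\sigma$ and the phase of its event;
- its own colour and the colours of its slots are pairwise distinct.

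A plan $\Pi$ with $\ell$ events has *positions* $(\Pi,j)$ for $0\le j\le2\ell$. Position $2i-1$ means "at event $i$" and carries the slots of that event. Position $2i$ means "waiting after exactly $i$ events" and carries none. Each position determines a kind, a colour and a phase.

A *round* is a vector $\vec u$ of multiplicities of positions. A position is *occupied* if its multiplicity is positive. Let $\mathcal R$ be the set of rounds satisfying:

- **(R1)** For all colours $c,c'$ and aspects $a$, there are as many mutual slots $(a,c')$ at positions of colour $c$ as mutual slots $(a^*,c)$ at positions of colour $c'$, counted with the multiplicities $\vec u$.
- **(R2)** For each reading slot $(a,c')$ at an occupied position of colour $c$, there is an occupied position of colour $c'$ such that its sort and phase are the last two components of $a$, the aspect $a^*$ is free for its kind, and its plan has no slot of colour $c$.

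This is a linear condition. We apply Lemma 7(2), with the even positions as places holding tokens. A unit of $\vec u$ at $(\Pi,2i-1)$ consumes a token from $(\Pi,2i-2)$ and produces one at $(\Pi,2i)$. A unit at $(\Pi,2i)$ consumes a token from that place and returns it. For a vector $\vec n$ indexed by plans, $\mathrm{init}(\vec n)$ and $\mathrm{fin}(\vec n)$ put $n_\Pi$ tokens at the first, respectively last, position of $\Pi$.

It remains to show that the censuses are exactly the vectors obtained by summing over plans of the same kind from some $\vec n$ with $\mathrm{init}(\vec n)\Rightarrow^*\mathrm{fin}(\vec n)$.

Given a census, take the coloured graph of Lemma 10, and give each slot the colour of its witness. All plans are well formed. For each time $t$, count the vertices by their positions at $t$. These rounds lead from init to fin, and they satisfy (R1). For (R2), let $x\to y$ be a reading. Then $a(y,x)$ is free for the kind of $y$. Every witness of $y$ differs from $x$, so it is in conflict with $x$ and has another colour. The position of $y$ is therefore as required.

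Conversely, take a sequence of rounds from $\mathrm{init}(\vec n)$ to $\mathrm{fin}(\vec n)$, and follow the tokens individually. Each token becomes a vertex, and the rounds in which it performs its marked events become its marks. In round $t$, pair off the mutual slots by (R1), and join the two tokens of each pair. For each reading slot, join its token to a token provided by (R2). Give these edges time $t$ and the labels specified by the slots. Every edge then has the specified aspects.

There are no loops, because adjacent vertices have different colours. Suppose that two edges join $x$ and $y$. Each of these vertices has at most one slot of the other's colour. So one edge comes from a reading slot of $x$, and the other from a reading slot of $y$. This contradicts the last clause of (R2).

We thus have a timed graph. The slots of a vertex supply $\pi(a)$ neighbours of each aspect $a$, and its other neighbours have free aspects by (R2). By (∗), each vertex has the kind stated in its plan. ∎

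## 5 Bounding the number of colours

Colouring witnesses is a familiar device for $\mathrm C^2$ [16], where it is applied to a graph of bounded degree. Here a vertex can be read arbitrarily often, and the conflict graph (a transitive fraternal augmentation in the sense of [14]) can have arbitrarily large cliques. For instance, every pair from a large set may have its own common reader. So the graph must first be changed. We do this in two steps, and prove the claims afterwards.

Fix a census, and a bound $T$ on the times and marks of some timed graph that has this census.

**Step 1.** Consider the witnessed graphs with this census whose times and marks are at most $T$. For each, list the schedules of its vertices in increasing lexicographic order. Choose a graph whose list is lexicographically least. We call such a graph *optimal*.

**Claim 1.** *In an optimal graph, let $x,x'$ have the same plan, and suppose that $t_i(x)<t_i(x')$ and $t_j(x)>t_j(x')$ for some $i,j$. Then either $x,x'$ are in conflict, or they have a common witness that they meet at events of different indices.*

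**Step 2.** A *class* is a pair of a kind $\kappa$ and a phase $p$. In this class, the *window* of a vertex $y$ of kind $\kappa$ is the integer interval $\{t\in[1,T]\mid\mathrm{ph}(y,t)=p\}$.

For each class we successively choose $K+2$ disjoint *layers*, possibly empty. Among the vertices of kind $\kappa$ not yet chosen, the next layer is a set of minimum size whose windows cover the windows of all these vertices.

A reading $x\to y$ at time $t$ belongs to the class given by the kind of $y$ and $\mathrm{ph}(y,t)$. It is *regular* if $y$ lies in a layer of that class.

Suppose the reading is irregular, and some vertex $y'$ in these layers has $t$ in its window and is neither equal nor adjacent to $x$. Then we replace it by $x\to y'$, with the same time and label. By (∗), no kind changes. Plans, schedules and windows are also unchanged, so the graph stays optimal. The number of irregular readings decreases, and we repeat until no replacement is possible.

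**Claim 2.** *(I) Each layer splits into two sets, called* tracks, *within each of which the windows are pairwise disjoint. (II) After Step 2, each vertex is the target of at most $B:=K+3K(K+2)(2m+1)$ arcs that are not regular readings.*

**Claim 3.** *There is an integer $\mu_0$, computable from the signature in elementary time, such that after Step 2 every set $U$ of vertices contains at most $\mu_0|U|$ pairs in conflict.*

By Claim 3, every non-empty induced subgraph of the conflict graph has a vertex of degree at most $2\mu_0$. Greedy colouring then gives Lemma 10 with $\chi=2\mu_0+1$.

*Proof of Claim 1.* Suppose that neither alternative holds. By symmetry, assume that $x$ has the lexicographically smaller schedule. Let $h+1$ be the least index with $t_{h+1}(x)>t_{h+1}(x')$. Then $h\ge1$ and

$$t_h(x)\le t_h(x')<t_{h+1}(x')<t_{h+1}(x).$$

Put $\theta=t_h(x')+\frac12$. Both vertices have exactly $h$ events before $\theta$. We exchange their futures: all marks and edges of $x$ later than $\theta$ go to $x'$, and conversely. Edges keep their times, labels and arcs.

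Since $x,x'$ are not in conflict, they are not adjacent. A common neighbour $y$ has no arc to either of them. Indeed, if $y\to x$, then either possible arc on the edge $\{y,x'\}$ would put $x,x'$ in conflict. So $y$ is a common witness, met at the same index by both, and its two edges lie on the same side of $\theta$. The exchange therefore creates no loop or multiple edge.

As the plans agree, $x$ and $x'$ have the same sort and the same number of marks before $\theta$. Every edge thus keeps its aspects. Both vertices keep their slots, and their remaining edges have free aspects. By (∗), we obtain a witnessed graph with the same census.

The new schedule of $x$ is lexicographically smaller than the old schedules of both $x$ and $x'$, and the schedules of all other vertices are unchanged. This contradicts optimality. ∎

*Proof of Claim 2.* (I) By minimality, no window of a layer contains another. List them as $W_1,W_2,\dots$, with both endpoints increasing. If $W_h$ met $W_{h+2}$, then $W_{h+1}$ would be redundant. So the odd and the even members form two tracks.

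(II) Let $W$ be the window of a vertex that lies in no layer of the class. Then $W$ meets at most three windows of each layer. Otherwise it would meet $W_h$ and $W_{h'}$ with $h'\geq h+3$, and could replace all the windows between them, giving a smaller layer.

Now let $x\to y$ be an irregular reading at time $t$. Each of the $K+2$ layers covers the window of $y$, and so has a member whose window contains $t$. No replacement is possible, so each of these members is equal or adjacent to $x$. At most one is $x$, and at most $K$ are witnesses of $x$. Hence one of them, say $z$, has an arc $z\to x$.

For fixed $y$ and a fixed phase there are at most $3(K+2)$ choices of $z$, and then at most $K$ choices of $x$. There are at most $2m+1$ phases, and at most $K$ mutual arcs into $y$. This gives the bound $B$. ∎

*Proof of Claim 3.* Let $\mu$ be the maximum, over non-empty vertex sets, of the number of pairs in conflict divided by the size of the set. Let $U$ attain it. We may assume $\mu\ge1$.

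At most $(K+K^2)|U|$ pairs in $U$ arise from $u\to v$ or $u\to z\to v$. By Claim 2, at most $BK|U|$ arise from $u\leftarrow z\to v$ with one of the arcs not a regular reading. Put $c_0=K+K^2+BK$.

For each remaining pair, fix an ordering $(u,v)$ and a vertex $z$ with regular readings $z\to u$ and $z\to v$. Record the plan of $z$, the indices $i,j$ of the two events, and the two tracks involved. Here a track is named by its class, layer and parity. The number $c_1$ of possible records depends only on the signature.

Since the windows of a track are disjoint, $z$ and the record determine $(u,v)$. Taking the most frequent record, we get a set $X$ of vertices $z$ whose pairs $(u_z,v_z)$ are all distinct, with

$$|X|\ge(\mu-c_0)|U|/c_1 .$$

Give each vertex $y$ an independent, uniformly random value $g(y)\in\{1,\dots,L\}$. Keep $z\in X$ if it meets each of its witnesses $y$ at the event of index $g(y)$. This has probability at least $L^{-K}$. So there is a set $X'\subseteq X$ of size $e\ge|X|/L^K$ whose members always meet common witnesses at equal indices.

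Order each of the two tracks by its windows. The pairs $(u_z,v_z)$, $z\in X'$, are the $e$ edges of a bipartite graph between disjoint copies of these tracks, restricted to $U$. This graph has at most $n:=2|U|$ vertices.

Say that two edges *cross* if $u_z<u_{z'}$ and $v_z>v_{z'}$. In that case $t_i(z)<t_i(z')$ and $t_j(z)>t_j(z')$, so $z,z'$ are in conflict by Claim 1. Applying the definition of $\mu$ to $X'$, we find that the number of crossings satisfies

$$\mathrm{cr}\le\mu e. \tag{a}$$

For a lower bound we follow the sampling proof of the crossing lemma (see [1]). Two distinct edges whose endpoints have the same sum of positions must cross. So a graph without crossings has no more edges than vertices. In general, the number of crossings is therefore at least the number of edges minus the number of vertices.

Suppose $e\ge2n$, and keep each vertex of the bipartite graph independently with probability $p=2n/e$. Taking expectations gives $p^4\,\mathrm{cr}\ge p^2e-pn=pn$, that is,

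$$\mathrm{cr}\ge e^3/(8n^2). \tag{b}$$

By (a) and (b), $e^2\le32\mu|U|^2$, and so $e\le6\sqrt\mu\,|U|$. This last inequality also holds when $e<2n$. Hence

$$\mu-c_0\le6c_1L^K\sqrt\mu ,$$

and we can take $\mu_0=(c_0+6c_1L^K)^2$. ∎

## 6 Extensions and restrictions

We first show that neither restriction on roles can be lifted.

**Theorem 11.** *Finite satisfiability becomes undecidable if $\mathcal{CSDL}$ is extended with either (i) complements of neighbourhood roles, or (ii) intersections of roles of different features.*

*Proof.* We reduce from the problem of whether a two-counter machine halts with both counters zero [13]. Use (K1)–(K5) with $r=0$, treating successful zero tests as neutral transitions. Let $Z_c$ be the union of the $V_\delta$ that test counter $c\in\{1,2\}$ for zero. The tests are correct iff no $Z_c$-object lies between an increment of $c$ and its matched decrement. It remains to enforce this.

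(i) Add

$$
\begin{aligned}
Z_c\sqcup \mathit{Dec}_c&\sqsubseteq A_2\leftleftarrows \mathit{Inc}_c,\\
Z_c&\sqsubseteq\neg\exists(\neg N(A_1)).\mathit{Inc}_c,\\
\mathit{Inc}_c&\sqsubseteq\neg\exists(N(\mathit{Dec}_c)\setminus N(A_2)).Z_c .
\end{aligned}
$$

Suppose $x_{3i}\in\mathit{Inc}_c$ is matched with $x_{3j}$, and $x_{3h}\in Z_c$ with $i<h<j$. The first two inclusions give

$$e_{3i-1}<e_{3h-1}<d(x_{3i},x_{3h})\le e_{3h}<e_{3j-1}<d(x_{3i},x_{3j}),$$

which violates the third. Conversely, given a correct run, take the model of Section 3. Change to $3h+\frac12$ the rank of each pair consisting of $x_{3h}\in Z_c$ and an object of $\mathit{Inc}_c$. All the inclusions then hold.

(ii) Call the original feature $0$, and add a feature $c$ for each counter. For $(X,Y)$ among $(A_i,A_{i+1})$ and $(\mathit{Inc}_c,\mathit{Dec}_c)$, require $\mathrm{Match}(X,Y)$ in feature $c$, together with

$$X\sqsubseteq\exists(N_0(Y)\sqcap N_c(Y)).Y.$$

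These matchings are then the same in features $0$ and $c$. Using $\leftleftarrows$ in feature $c$, state that:

- objects outside $Z_c\sqcup\{o\}$ are equally far from their two neighbours on the cycle;
- objects in $Z_c$ are closer to their predecessor than to their successor;
- objects in $\mathit{Inc}_c\sqcup\mathit{Dec}_c$ are as far from their matched partner as from their successor.

Then $d_c(x_h,x_{h+1})$ is non-decreasing in $h$, and increases exactly at the $Z_c$-objects. It has the same value at matched partners, so no $Z_c$-object lies between them.

Conversely, given a correct run, rank $\{x_h,x_{h+1}\}$ in feature $c$ by the number of $Z_c$-objects among $x_0,\dots,x_h$. Give each matched pair of counter $c$ the common rank of its two successor edges, and all other pairs a larger rank than any of these. ∎

The Ackermann lower bound needs symmetry, and it needs more than the connective $\leftleftarrows$.

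**Theorem 12.** *Finite satisfiability is NExpTime-complete in each of the following cases:*

1. *the $d_F$ are arbitrary distance functions as in [2], subject only to $d_F(x,y)=0$ iff $x=y$;*
2. *the $d_F$ are metrics, and neighbourhood roles are replaced by the connectives $\leftleftarrows_F$.*

*Proof.* Hardness holds already for $\mathcal{ALCQIO}$, by a reduction that uses finite tori [20]. Finite satisfiability for $\mathrm C^2$ is in NExpTime [16], and the DL constructors have standard translations into $\mathrm C^2$. So it suffices to describe each feature by a $\mathrm C^2$ sentence of polynomial size.

1. For each radius $\rho=(n,C)$, use binary predicates for an open ball $O_\rho(x)$ and a closed ball $B_\rho(x)$. Include the radius $(1,\top)$, with balls $\emptyset$ and $\{x\}$. Require the following for every $x$:

- If $|C|<n$, both balls are empty. Otherwise the radius is *defined*, $O_\rho(x)\subseteq B_\rho(x)$, and $|O_\rho(x)\cap C|<n\le|B_\rho(x)\cap C|$.
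- Two defined radii either have the same pair of balls, or the closed ball of one is contained in the open ball of the other.

These conditions hold in every model. Conversely, they make the distinct pairs of balls of the defined radii at $x$ into a chain

$$\emptyset=O_0\subsetneq B_0=\{x\}\subseteq O_1\subsetneq B_1\subseteq\cdots.$$

Put $d(x,y)=2i$ on $B_i\setminus O_i$, put $d(x,y)=2i-1$ on $O_i\setminus B_{i-1}$, and use a larger value elsewhere. This realises the given balls.

2. For each argument $C$ of $\leftleftarrows_F$, attach to each object a number $s_C(x)\in\{0,\dots,H\}$. Here $H$ is exponential, and the numbers are written in binary using unary predicates. Let $w(x,y)$ be the maximum of $0$, the numbers $s_C(x)$ with $y\in C$, and the numbers $s_C(y)$ with $x\in C$. Require the following for every $x$:

- $s_C(x)=0$ iff $x\in C$, and $s_C(x)=H$ iff $C$ is empty;
- if $C$ is non-empty, some $y\in C$ has $w(x,y)\le s_C(x)$;
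- $x\in C\leftleftarrows_F D$ iff $s_C(x)<s_D(x)$, for each comparison in the KB.

If these conditions hold, rank the pairs by the symmetric function $w$. For $x\notin C\neq\emptyset$ we have $\min_{y\in C}w(x,y)=s_C(x)$, so all comparisons get their intended meaning.

Conversely, in a model let $s_C(x)$ be the minimum of $d_F(x',C)$ over the objects $x'$ of the same type as $x$, with value $\infty$ for empty $C$. Taking minima preserves the strict and weak inequalities that hold throughout a type. If the minimum is attained by $x'$ and $y\in C$, then $w(x,y)\le d_F(x',y)=s_C(x)$. There are at most exponentially many values. Renumbering them in order, with $0\mapsto0$ and $\infty\mapsto H$, gives all three conditions. ∎

## 7 Conclusion

We have shown that, over finite metric spaces, comparative similarity can be integrated with nominals, inverse roles and number restrictions while remaining decidable, even when these constructors apply to nearest-neighbour relations. The spectra of the resulting logic are exactly the Petri sets, and finite satisfiability is Ackermann-complete. Adding only the original connectives $\leftleftarrows_F$ to $\mathcal{ALCHOIQ}$ leaves finite satisfiability NExpTime-complete.

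All our results concern finite models. The proof of the colouring lemma uses finiteness, and we leave open whether $\mathcal{CSDL}$ is decidable over infinite symmetric minspaces. The exact complexity of the fragment that counts neighbours without inverting neighbourhood roles also remains to be determined.
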